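# A Necessary and Sufficient Condition to Identify in the Limit Classes of Unambiguous Grammars from Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina proved that a class of strongly unambiguous linear grammars can be identified in the limit from polynomial time and data when it comes with a rule-guessing function, a compatibility test and non-redundant forms. We show that, over any alphabet of at least two letters, these three hypotheses can be dropped and strong unambiguity can be weakened to ordinary unambiguity. A single deterministic algorithm, using linear grammars as hypotheses, identifies all unambiguous linear grammars. No algorithm can do so once two derivations per string are allowed. The method also gives an exact criterion beyond the linear case: an effective class of unambiguous context-free grammars is identifiable if and only if its inequivalent grammars differ on strings of polynomial length.

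**Keywords:** Polynomial identification in the limit, characteristic samples, unambiguous grammars, linear grammars.

## 1 Introduction

In identification in the limit from polynomial time and data [dlH97], each target must have a small *characteristic sample*, and a polynomial-time learner must be right on every sample that contains it. Positive results have been obtained one class at a time: deterministic finite automata [OG92], even linear grammars [Tak88, SG94], deterministic linear grammars [dlHO02b], and the union of this last class with its mirror image [CO04].

De la Higuera and Oncina [dlHO02a] gave a general sufficient condition. Their *good* classes consist of *strongly unambiguous* linear grammars, in which the two ends of the unparsed string determine the next rule. A good class must have a function `next` that guesses rules, a function `compatible` that controls merges, non-redundant forms, and a default algorithm that returns some consistent grammar.

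Other lines of work have changed either the restriction or the protocol. Distributional methods need a substitutability property of the language [CE07, Yos08]. With queries one can learn the context-deterministic grammars [SY93], but the cost depends on the length of the counterexamples. In the opposite direction, a necessary condition has long been known: inequivalent grammars must differ on a short string [dlH97].

We prove that for unambiguous grammars this necessary condition is sufficient. Call a class *effective* if its members can be recognised in polynomial time and it has a default algorithm. Both properties are also used in the proof of the main theorem of [dlHO02a].

- An effective class of unambiguous context-free grammars is identifiable if and only if its inequivalent grammars differ on strings of polynomial length (Theorem 1).
- Every effective class of unambiguous linear grammars is identifiable. The class of *all* unambiguous linear grammars is identifiable with linear grammars as hypotheses, and the final hypothesis is unambiguous (Theorem 2).

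To our knowledge, identification was not known even for the class of all strongly unambiguous linear grammars. Section 4 shows that neither linearity nor unambiguity can be removed from Theorem 2.

Our learner does not merge states. It reads some strings of the sample as codes of grammars and of auxiliary data, which the definition allows (see [GM96, PH00, KSZ19] on coding and collusion). Coding the target is not enough, because the codes of any number of wrong but consistent grammars can be added to the sample. The work lies in defeating all of them in advance. We use no unproved assumption. The polynomials are large, however, and we prove that characteristic samples exist without constructing them efficiently.

Several ingredients come from elsewhere. Division rings and matrix substitutions were applied to equivalence problems in [HK91, Wor13]. Our length bound follows the pattern of Shidlovskii's zero estimate [Shi89], and a related result for deterministic finite-turn pushdown automata is in [Sen03]. We also use tensor-train random projections [RR20], and theorems of Korten [Kor21] and Li [Li24], the latter building on [CHR24].

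## 2 Definitions

### 2.1 Languages and Grammars

The alphabet $\Sigma$ is fixed and contains $0$ and $1$. The empty string is $\lambda$, and $\Sigma^{\le N}$ is the set of strings of length at most $N$.

We identify a context-free grammar $G$ with a standard binary code of it. Its size $\|G\|$ is the length of this code, which is polynomially related to the size used in [dlHO02a]. Grammars are ordered by size and then lexicographically. For a class $\mathcal G$ we write $\mathcal G_n=\{G\in\mathcal G:\|G\|\le n\}$, so $|\mathcal G_n|<2^{n+1}$.

A grammar is *unambiguous* if no string has two derivation trees. It is *linear* if each right-hand side has at most one non-terminal. A linear grammar is *normal* if its rules have the forms $A\to aB$, $A\to Ba$ and $A\to a$. We also allow $S\to\lambda$ when the axiom $S$ occurs in no right-hand side.

The usual transformations (trimming, splitting long rules, then removing $\lambda$-rules and unit rules) take polynomial time and never increase the number of trees of a string. They turn any grammar $G$ into an equivalent grammar $\hat G$ in Chomsky normal form. They also turn an unambiguous linear grammar into an unambiguous normal one. If $G$ is already normal, we obtain $\hat G$ just by replacing the letter $a$ in $aB$ and $Ba$ with a non-terminal that derives only $a$.

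Let $f_G(w)$ be the number of trees of $w$ in $\hat G$. It is computable in polynomial time. For unambiguous $G$, the function $f_G$ is the characteristic function of $L(G)$. For normal $G$, it counts the derivations of $G$ itself.

*Example 1.* The rules $S\to0A1\mid0B11$, $A\to0A1\mid\lambda$ and $B\to0B11\mid\lambda$ form an unambiguous linear grammar for $\{0^j1^j: j\ge1\}\cup\{0^j1^{2j}:j\ge1\}$. We shall see that no good class contains a grammar for this language.

### 2.2 Samples and Identification

A *sample* of $L$ is a pair $X=(X_+,X_-)$ of finite sets with $X_+\subseteq L$ and $X_-\cap L=\emptyset$. Any grammar for $L$ is then *consistent* with $X$. The size $\|X\|$ is the sum of $|w|+1$ over the strings of $X$.

**Definition 1 ([dlH97]).** *A class $\mathcal G$ is* identifiable in the limit from polynomial time and data with hypotheses in $\mathcal H$ *if some deterministic polynomial-time algorithm has the following properties.*

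1. *On every sample of a language $L(G)$ with $G\in\mathcal G$, it returns a consistent grammar of $\mathcal H$.*
2. *For every $G\in\mathcal G$ there is a sample $X_G$ of $L(G)$, of size bounded by a fixed polynomial in $\|G\|$, such that on every sample of $L(G)$ containing $X_G$ it returns a grammar equivalent to $G$.*

When $\mathcal H=\mathcal G$ we just say *identifiable*. This is the notion used in [dlHO02a].

**Definition 2 (Effective class).** *A class $\mathcal H$ is* effective *if membership in $\mathcal H$ is decidable in polynomial time, and a polynomial-time algorithm $\mathcal A_{trivial}$ returns a consistent grammar of $\mathcal H$ on every sample of a language of the class.*

**Definition 3 (Separated class).** *A class $\mathcal H$ is* polynomially separated *if there is a polynomial $N$ such that, whenever $G,H\in\mathcal H_n$ and $f_G\ne f_H$, these functions differ on $\Sigma^{\le N(n)}$.*

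For a class of unambiguous grammars this says that inequivalent grammars disagree on a short string. All bounding polynomials are taken with non-negative integer coefficients.

## 3 Results

### 3.1 About the Length of Separating Strings

We regard a function $f:\Sigma^*\to\mathbb Q$ as the series $\sum_wf(w)w$ in non-commuting variables, and put $(u^{-1}f)(w)=f(uw)$. A finite-dimensional $\mathbb Q$-space of series is *stable* if it is closed under $a^{-1}$ for each letter $a$.

We need one classical fact [Pie82]: for each $k\ge1$ there is a division algebra $\mathbb D$ over $\mathbb Q$ such that $\mathbb D\otimes\mathbb C$ is the algebra of complex $k\times k$ matrices.

**Lemma 1.** *Let $g\neq0$ be a homogeneous non-commutative polynomial over $\mathbb Q$. There are a finite-dimensional division algebra $\mathbb D$ over $\mathbb Q$ and elements $z=(z_a)_{a\in\Sigma}$ of $\mathbb D$ with $g(z)\ne0$.*

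*Proof.* Let $a_1\cdots a_\ell$ have a non-zero coefficient in $g$. Replace each letter $a$ by the matrix, indexed by $0,\dots,\ell$, that has a $1$ in position $(i-1,i)$ when $a_i=a$, and zeros elsewhere. The $(0,\ell)$ entry of the value of $g$ is that coefficient, so $g$ does not vanish identically on these matrices.

Now take $\mathbb D$ as above with $k=\ell+1$. A $\mathbb Q$-basis of $\mathbb D$ is a $\mathbb C$-basis of the matrix algebra. In this basis the coordinates of $g(z)$ are polynomials in the coordinates of $z$, not all zero. One of them is therefore non-zero at a rational point. ∎

Given $\mathbb D$ and $z$, let $\kappa=\dim_{\mathbb Q}\mathbb D$. With $t$ a central variable, let $O=\mathbb D[[t]]$, a subring of the division ring $\mathbb F=\mathbb D((t))$. The substitution $a\mapsto z_at$ defines a ring homomorphism $\theta$ from series to $O$, which we apply entrywise to matrices. Scalars from $O$ and $\mathbb F$ act on column vectors on the right.

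**Lemma 2.** *Let $M$ be an $r\times r$ matrix of series whose $j$-th column has its entries in a stable space $W_j$. If $\theta(M)$ is invertible over $\mathbb F$, then*
$$\dim_{\mathbb Q}\big(O^r/\theta(M)O^r\big)\le\kappa\sum_j\dim W_j .$$

*Proof.* Put $s=\sum_j\dim W_j$, and let the column $b_j$ list a basis of $W_j$. Every series satisfies $f=f(\lambda)+\sum_aa\,(a^{-1}f)$. Hence $b_j=\gamma_j+A_jb_j$, where $\gamma_j$ has entries in $\mathbb Q$ and the entries of $A_j$ are linear combinations of letters. Column $j$ of $M$ equals $\beta_jb_j$ for some matrix $\beta_j$ over $\mathbb Q$. Form the block matrices $A=\mathrm{diag}(A_j)$, $\gamma=\mathrm{diag}(\gamma_j)$ and $\beta=(\beta_1\cdots\beta_r)$. Then $M=\beta(I-A)^{-1}\gamma$.

Left multiplication by an element of $O$ is a $\mathbb Q[[t]]$-linear map of $O\cong\mathbb Q[[t]]^\kappa$. Let a tilde mean that we apply $\theta$ and replace each entry by the $\kappa\times\kappa$ matrix of this map. Then $\det\tilde M\neq0$. By the Smith normal form, the dimension to be bounded is the order of $\det\tilde M$ at $t=0$.

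The Schur complement formula gives
$$\det\begin{pmatrix}I-\tilde A&\tilde\gamma\\ \tilde\beta&0\end{pmatrix}=\pm\det(I-\tilde A)\,\det\tilde M .$$
On the left only $\kappa s$ rows involve $t$, and they do so linearly. The left side is thus a polynomial of degree at most $\kappa s$. Since $\det(I-\tilde A)$ has constant term $1$, this polynomial is non-zero and has the same order as $\det\tilde M$. ∎

**Lemma 3.** *Let $G$ and $H$ be normal linear grammars with $n$ non-terminals in total. If $f_G\ne f_H$, they differ on a string of length at most $(n+1)^5$.*

*Proof.* Let $f=f_G-f_H$. Let $\ell$ be the least length of a string on which $f$ is non-zero, and let $g$ be the part of $f$ of degree $\ell$. Choose $\mathbb D$ and $z$ for $g$ by Lemma 1.

*Quotients of $f$.* Let $F$ be the row of the $n$ series that count the derivations from each non-terminal. The rules give
$$F=c+\sum_a aFL_a+FR,\qquad R=\sum_aR_a\,a .$$
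Here $(L_a)_{BA}=1$ if $A\to aB$ is a rule, $(R_a)_{BA}=1$ if $A\to Ba$ is a rule, and all other entries are $0$. The entry $c_A$ is the sum of the terminal right-hand sides of $A$, so it has degree at most $1$.

Write $f=Fp_\lambda$ with $p_\lambda\in\mathbb Q^n$, put $q_\lambda=0$, and define
$$y_u=(I-R)^{-1}p_u,\qquad p_{ua}=L_ay_u,\qquad q_{ua}=a^{-1}(c\,y_u+q_u).$$
Since $Fp_u=F(I-R)y_u=c\,y_u+\sum_aaFL_ay_u$, induction gives
$$u^{-1}f=Fp_u+q_u. \tag{1}$$

Let $W_\lambda=\mathbb Q$, and let $W_{ua}$ be spanned by $W_u$ and the entries of $y_u$. Then $\dim W_u\le n|u|+1$. We claim that $W_u$ is stable and contains $q_u$ and the entries of $p_u$. Assume this for $u$. From $y_u=p_u+Ry_u$ we get $b^{-1}y_u=b^{-1}p_u+R_by_u$ for each letter $b$, so $W_{ua}$ is stable. It clearly contains the entries of $p_{ua}$. It contains $q_{ua}$ because
$$a^{-1}(c\,y_u)=(a^{-1}c)\,y_u+c(\lambda)\,a^{-1}y_u$$
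and $a^{-1}c$ has entries in $\mathbb Q$.

*A chain of modules.* Let $\Lambda_k\subseteq O^{n+1}$ be the right $O$-module generated by the columns $\theta(p_u,q_u)$ with $|u|\le k$. Let $r_k$ be the dimension of its $\mathbb F$-span. The map $\psi(p,q)=\theta(F)p+q$ is right $O$-linear, and
$$\psi(\Lambda_k)=t^{\ell-k}O\qquad(0\le k\le\ell). \tag{2}$$
Indeed, by (1) the generators are sent to the elements $\theta(u^{-1}f)$, which are all divisible by $t^{\ell-k}$. Also $g=\sum_{|u|=k}u\,(u^{-1}g)$, so $(u^{-1}g)(z)\ne0$ for some $u$ of length $k$. For this $u$, the element $\theta(u^{-1}f)$ is $t^{\ell-k}$ times a unit of $O$.

*The rank grows at most once after $k=n$.* Let $E_k\subseteq\mathbb F^n$ be the span of the $\theta(p_u)$ with $|u|\le k$. Then
$$E_{k+1}=E_0+\sum_a\theta\big(L_a(I-R)^{-1}\big)E_k .$$
This increasing chain is constant as soon as two consecutive terms agree, so $E_k=E_n$ for $k\ge n$. Deleting the last coordinate maps the span of $\Lambda_k$ onto $E_k$, with a kernel of dimension at most $1$. Hence $r_k$ takes at most two values for $k\ge n$.

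*The rank cannot stay constant for long.* Suppose that $k\le k'\le\ell$ and $r_k=r_{k'}=r$. By (2), $r\ge1$. Choose $r$ independent generators of $\Lambda_k$, and $r$ coordinates on which they form an invertible matrix $\theta(M)$. The projection $\pi$ on these coordinates is injective on the common span of $\Lambda_k$ and $\Lambda_{k'}$, and
$$\theta(M)O^r\subseteq\pi\Lambda_k\subseteq\pi\Lambda_{k'}\subseteq O^r .$$
Lemma 2 gives $\dim_{\mathbb Q}(\Lambda_{k'}/\Lambda_k)\le\kappa(n+1)(nk+1)$. By (2), this quotient maps onto $t^{\ell-k'}O/t^{\ell-k}O$, which has dimension $\kappa(k'-k)$. Therefore
$$k'\le h(k):=k+(n+1)(nk+1).$$

Put $k_1=h(n)+1=(n+1)(n^2+2)\le(n+1)^3$. If $\ell>h(k_1)$, then $r_n<r_{k_1}<r_\ell$, which is impossible. So $\ell\le h(k_1)\le(n+1)^2k_1\le(n+1)^5$. ∎

### 3.2 Comparing Grammars

From here until Lemma 10, $\mathcal H$ is an effective, polynomially separated class of context-free grammars. Its members need not be linear or unambiguous.

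Fix a *level* $n\ge1$ and write $N=N(n)\ge1$. For $G,H\in\mathcal H_n$ let
$$d(G,H)=\sum_{w\in\Sigma^{\le N}}\big(f_G(w)-f_H(w)\big)^2 .$$
This integer is zero exactly when $f_G=f_H$. A tree of $\hat G$ with yield in $\Sigma^{\le N}$ uses at most $2N$ rules, so $d(G,H)\le2^b$ for some polynomial $b=b(n)$.

We first compress $f_G$ into a short vector. The construction is a variant with random signs of the one in [RR20], analysed as in [AMS99]. Let $D\ge2N$ be an integer. A *seed* $\rho$ is a bit string specifying $D\times D$ matrices $M_{i,a}$ with entries $\pm1$, for $1\le i\le N$ and $a\in\Sigma\cup\{\#\}$. Pad each $w\in\Sigma^{\le N}$ on the right with $\#$ to get $w_1\cdots w_N$. With $e_1$ the first unit vector, put
$$\sigma_\rho(G)=\sum_{w\in\Sigma^{\le N}}f_G(w)\,M_{N,w_N}\cdots M_{1,w_1}e_1\ \in\mathbb Z^D .$$

**Lemma 4.** *The vector $\sigma_\rho(G)$ is computable in time polynomial in $n$ and $D$. For a uniform seed, the variable*
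$$Z=D^{-N}\,|\sigma_\rho(G)-\sigma_\rho(H)|_2^2$$
*has mean $d(G,H)$ and variance at most $(4N/D)\,d(G,H)^2$.*

*Proof.* For the non-terminals of $\hat G$ and $0\le i<j\le N$, compute
$$Q(A,i,i+1)=\sum_{A\to a}M_{i+1,a},\qquad Q(A,i,j)=\sum_{A\to BC}\ \sum_{i<k<j}Q(C,k,j)\,Q(B,i,k)\quad(j>i+1).$$
With $Q(S,0,0)=f_G(\lambda)I$, we have
$$\sigma_\rho(G)=\sum_{j=0}^NM_{N,\#}\cdots M_{j+1,\#}\,Q(S,0,j)\,e_1 .$$
All the integers involved have polynomial length.

For the moments, view $g=f_G-f_H$ as a function on $(\Sigma\cup\{\#\})^N$ that is zero outside the padded strings. For $|v|=N-i$ let
$$Y_i(v)=\sum_{|u|=i}g(uv)\,M_{i,u_i}\cdots M_{1,u_1}e_1,\qquad Z_i=\sum_v|Y_i(v)|_2^2 .$$
Then $Z_0=d(G,H)$, $Z_N=D^NZ$ and $Y_i(v)=\sum_aM_{i,a}Y_{i-1}(av)$.

Condition on the matrices of index less than $i$. Stack the vectors $Y_{i-1}(av)$ into one vector $x_v$, and let $\Phi=\sum_vx_vx_v^{\mathsf T}$. This matrix is positive semidefinite with trace $Z_{i-1}$. The variable $Z_i$ is a sum of $D$ independent copies of $\xi^{\mathsf T}\Phi\,\xi$, where $\xi$ is a uniform sign vector. Each copy has mean $Z_{i-1}$ and variance $2\sum_{j\ne k}\Phi_{jk}^2\le2Z_{i-1}^2$. Hence
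$$\mathbb E Z_i=D\,\mathbb EZ_{i-1},\qquad \mathbb EZ_i^2\le(D^2+2D)\,\mathbb EZ_{i-1}^2 .$$
The lemma follows, since $(1+2/D)^N-1\le4N/D$ when $D\ge2N$. ∎

The learner is deterministic, so its seeds must come from the sample. They must also stay the same when strings are added. Two published theorems make this possible. *Range avoidance* is the problem of finding a string outside the image of a Boolean circuit with more outputs than inputs.

- **[Kor21, Theorem 3].** The following problem reduces in polynomial time to range avoidance. Given $1^s$, find a list of $s$-bit strings such that every circuit with $s$ inputs and size at most $s$ accepts a fraction of the list within $1/10$ of its acceptance probability.
- **[Li24, Theorem 1.1].** Range avoidance has a single-valued $\mathsf{FS}_2\mathsf P$ algorithm. That is, there is a polynomial-time algorithm $V$ such that each instance $C$ has a solution $y_C$ and two strings $\pi_C,\pi'_C$, of a prescribed polynomial length, with $V(C,\pi_C,\pi)=V(C,\pi,\pi'_C)=y_C$ for all $\pi$ of that length.

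Li's statement is for circuits with one more output than inputs. Adding unused inputs gives the general case.

Composing the two results, we obtain polynomials $m,\mu$ and a polynomial-time algorithm $U$ with the following property. For each $s$ there are a fixed list $\Gamma_s$ of at most $m(s)$ strings as in the first statement, and strings $\pi_s,\pi'_s\in\{0,1\}^{\mu(s)}$, such that
$$U(1^s,\pi_s,\pi)=U(1^s,\pi,\pi'_s)=\Gamma_s\qquad\text{for all }\pi\in\{0,1\}^{\mu(s)}. \tag{3}$$
When fewer than $s$ random bits are needed, we truncate the strings of $\Gamma_s$.

**Lemma 5.** *A polynomial-time algorithm, given $1^s$ and any finite set of strings $Y$ that contains $\pi_s$ and $\pi'_s$, returns $\Gamma_s$.*

*Proof.* Let $Y'=Y\cap\{0,1\}^{\mu(s)}$. Find $\pi\in Y'$ such that $U(1^s,\pi,\cdot)$ is constant on $Y'$, and return that constant. By (3), $\pi_s$ qualifies. For any $\pi$ that qualifies, the constant is $U(1^s,\pi,\pi_s')=\Gamma_s$. ∎

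The next lemma gives a few partitions of $\mathcal H_n$ such that any two grammars share a cell not much wider than their distance. It combines locality-sensitive hashing [IM98] with Lautemann's shifting of seeds [Lau83].

**Lemma 6.** *There are polynomials $\nu,K,s_1,s_2$ in $n$, and maps $\varphi_1,\dots,\varphi_\nu$ on $\mathcal H_n$ computable in polynomial time from $1^n$, $\Gamma_{s_1}$ and $\Gamma_{s_2}$, with the following property. If $d(G,G')>0$, there is an index $i$ such that $\varphi_i(G)=\varphi_i(G')$ and, for all $H,H'\in\mathcal H_n$,*
$$\varphi_i(H)=\varphi_i(H')\ \Longrightarrow\ d(H,H')\le K\,d(G,G').$$

*Proof.* Take $D=64N$, and a polynomial $J$ with $4^J\ge2^bD^{N+1}$. Let the bit string $x=(\rho,\tau)$ consist of a seed and an integer $0\le\tau<2^J$. For $B\in\{1,2,4,\dots,2^J\}$, let $\mathrm{cell}_{B,x}(G)$ be the vector with coordinates $\lfloor(\sigma_\rho(G)_j+\tau)/B\rfloor$.

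Let $x$ be uniform. Then $\tau$ is uniform modulo $B$, so two integers at distance $k$ are rounded differently with probability at most $k/B$. Summing over the coordinates, and using Cauchy–Schwarz and Lemma 4, we get
$$\Pr[\mathrm{cell}_{B,x}(G)\ne\mathrm{cell}_{B,x}(G')]\le\frac{\sqrt{D^{N+1}d(G,G')}}{B}. \tag{4}$$
On the other hand, equal cells force $Z<B^2/D^{N-1}$. By Chebyshev's inequality, $Z$ falls below half its mean with probability at most $16N/D=1/4$. Hence
$$d(H,H')\ge\frac{2B^2}{D^{N-1}}\ \Longrightarrow\ \Pr[\mathrm{cell}_{B,x}(H)\ne\mathrm{cell}_{B,x}(H')]\ge\frac34. \tag{5}$$

Fix $B,H,H'$ and a bit string $y$ of the same length as $x$. The condition $\mathrm{cell}_{B,x\oplus y}(H)\ne\mathrm{cell}_{B,x\oplus y}(H')$ on $x$ has a circuit of size at most some polynomial $s_1(n)$. Define
$$\varphi_{B,y}(H)=\big(\mathrm{cell}_{B,x\oplus y}(H)\big)_{x\in\Gamma_{s_1}} .$$
Since $x\oplus y$ is uniform when $x$ is, (5) and the property of $\Gamma_{s_1}$ show that, for *every* $y$,
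$$\varphi_{B,y}(H)=\varphi_{B,y}(H')\ \Longrightarrow\ d(H,H')<2B^2/D^{N-1}. \tag{6}$$

For fixed $B,G,G'$, the condition $\varphi_{B,y}(G)=\varphi_{B,y}(G')$ on $y$ has a circuit of size at most some polynomial $s_2(n)$. Our maps are the $\varphi_{B,y}$ with $y\in\Gamma_{s_2}$, together with a constant map, repeated so that there are exactly $\nu(n)$ maps.

Write $m=m(s_1)$ and $K=32m^2D^2$. Given $\delta=d(G,G')>0$, let $B_0=2m\sqrt{D^{N+1}\delta}$. There are two cases.

1. $B_0\le2^J$. Choose $B$ with $B_0\le B<2B_0$. By (4) and the union bound over $\Gamma_{s_1}$, at least half of all $y$ satisfy $\varphi_{B,y}(G)=\varphi_{B,y}(G')$. Hence some $y\in\Gamma_{s_2}$ does. The bound in (6) is at most $8B_0^2/D^{N-1}=K\delta$.
2. $B_0>2^J$. Then $2^b<4m^2\delta\le K\delta$, and the constant map has the required property. ∎

**Lemma 7.** *Let $\varepsilon=1/(20K)$. There are a polynomial $s_3$ and a symmetric function $\tilde d$ on pairs from $\mathcal H_n$, computable in polynomial time from $1^n$ and $\Gamma_{s_3}$, with $(1-\varepsilon)d\le\tilde d\le(1+\varepsilon)d$.*

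*Proof.* Apply Lemma 4 with $D=16N/\varepsilon^2$. For fixed $G$ and $H$, at least $3/4$ of the seeds satisfy $|Z-d(G,H)|\le\varepsilon\,d(G,H)$. This condition has a circuit of polynomial size $s_3(n)$, in which the number $d(G,H)$ is wired. It therefore holds for more than half of the seeds in $\Gamma_{s_3}$. Let $\tilde d(G,H)$ be the lower median of $Z$ over this list. ∎

### 3.3 Certifying a Grammar

*Example 2.* Suppose that a class contains a grammar for $L$ and, for exponentially many strings $w$, a smaller grammar whose language differs from $L$ only on $w$. A small sample of $L$ is consistent with nearly all these neighbours, and their codes can be added to it. Returning the smallest consistent grammar coded in the sample therefore fails. Nearly every neighbour has to be made responsible for exhibiting its own $w$.

We assign this responsibility by a geometric rule. Two grammars are compared with a common reference grammar, and the one farther from it must supply the separating string.

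**Definition 4 (Certificate).** *A* certificate of level $n$ for $G\in\mathcal H_n$ *is a tuple $c=(1^n,G,H_1,\dots,H_\nu,T)$ such that:*

1. *for each $i$, $H_i\in\mathcal H_n$ and $\varphi_i(H_i)=\varphi_i(G)$;*
2. *the* test set *$T\subseteq\Sigma^{\le N}$ has at most $48K(n+1)\nu$ elements.*

We identify a certificate with its binary code. This is a string of $\Sigma^*$ whose length is at least $n$ and polynomial in $n$.

**Definition 5 (Refutation).** *A grammar $G'\in\mathcal H_n$* refutes *$c$ if one of the following holds for some $i$:*

- **(R1)** *$\varphi_i(G')=\varphi_i(G)$ and $G'$ precedes $H_i$;*
- **(R2)** *$f_{G'}=f_G$ on $T$, $\tilde d(G,G')>0$, and $\tilde d(G',H_i)\le\tilde d(G,H_i)\le2K\,\tilde d(G,G')$.*

*A certificate of level $n$ refutes $c$ if one of the $\nu+1$ grammars in it does.*

**Lemma 8.** *Every $G\in\mathcal H_n$ has a certificate of level $n$ that no grammar refutes.*

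*Proof.* Let $H_i$ be the first grammar of $\mathcal H_n$ with $\varphi_i(H_i)=\varphi_i(G)$. This excludes (R1).

Fix $i$, and call $G'$ a *rival* if it satisfies all the inequalities of (R2). For a rival, put $\delta=d(G,G')>0$, $\alpha=d(G,H_i)$ and $\alpha'=d(G',H_i)$. Lemma 7 gives
$$\alpha\le2K\,\frac{1+\varepsilon}{1-\varepsilon}\,\delta\le3K\delta,\qquad \alpha'-\alpha\le\frac{2\varepsilon}{1-\varepsilon}\,\alpha\le3\varepsilon\alpha\le\frac\delta2 .$$
Let $g=f_G-f_{G'}$ and $h=f_G-f_{H_i}$, both restricted to $\Sigma^{\le N}$. Then
$$\langle g,h\rangle=\frac{\delta+\alpha-\alpha'}{2}\ge\frac\delta4 .$$
By Cauchy–Schwarz on the support of $g$,
$$\sum_{w:\,g(w)\ne0}h(w)^2\ \ge\ \frac{(\delta/4)^2}{\delta}=\frac{\delta}{16}\ \ge\ \frac{\alpha}{48K}.$$

If there is no rival, let $T_i=\emptyset$. Otherwise $\alpha>0$, and $h(w)^2/\alpha$ is a probability distribution that does not depend on the rival. We now argue as in [BEHW87]. Draw $48K(n+1)$ strings independently from this distribution. A given rival agrees with $f_G$ on all of them with probability at most $e^{-(n+1)}$. There are fewer than $2^{n+1}$ rivals, so some outcome $T_i$ separates $G$ from every rival. The set $T=\bigcup_iT_i$ excludes (R2). ∎

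The next lemma applies to all certificates, including those that an adversary puts in the sample.

**Lemma 9.** *Let $c,c'$ be certificates of level $n$ for $G,G'$, with test sets $T,T'$. If $f_G\ne f_{G'}$ but the two functions agree on $T\cup T'$, then one of the certificates refutes the other.*

*Proof.* We have $d(G,G')>0$. Take the index $i$ given by Lemma 6, and let $H_i$ and $H_i'$ be the corresponding grammars in $c$ and $c'$. The map $\varphi_i$ has the same value on $G,G',H_i,H_i'$. If $H_i\neq H_i'$, the earlier of the two refutes the other certificate by (R1).

Suppose that $H_i=H_i'$. By symmetry, assume $\tilde d(G',H_i)\le\tilde d(G,H_i)$. Lemmas 6 and 7 give $\tilde d(G,G')>0$ and
$$\tilde d(G,H_i)\le(1+\varepsilon)K\,d(G,G')\le2K\,\tilde d(G,G').$$
So $G'$ refutes $c$ by (R2). ∎

### 3.4 Identifying the Target

**Algorithm 1** Identify

```
Require: a sample X = (X+, X-)
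Ensure:  a grammar of the class, consistent with X

Y = X+ ∪ X-
for n = 1 to ||X|| do
  run the algorithm of Lemma 5 on Y for s = s1(n), s2(n), s3(n)
  if each run gives a non-empty list of at most m(s) strings of s bits then
    use these lists to evaluate the maps of Lemmas 6 and 7
    C = the strings of Y that are certificates of level n
    for all c = (1^n, G, H1, ..., Hν, T) in C do
      if T ⊆ Y, f_G = 1 on X+, f_G = 0 on X-,
         and no member of C refutes c then
        return G
      end if
    end for
  end if
end for
return A_trivial(X)
```

Whether or not it recovers the right lists, the algorithm runs in polynomial time. On a sample of a language of $\mathcal H$, it returns a consistent grammar of $\mathcal H$.

It remains to eliminate exponentially many wrong certificates with polynomially many strings. We use the fact that tournaments have dominating sets of logarithmic size, as in [Ko83].

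**Lemma 10.** *Let $G^*\in\mathcal H$ be unambiguous. There is a sample $X^*$ of $L(G^*)$, of size polynomial in $\|G^*\|$, such that on every sample of $L(G^*)$ containing $X^*$, Algorithm 1 returns a grammar $G$ with $f_G=f_{G^*}$.*

*Proof.* Write $n^*=\|G^*\|$ and $f^*=f_{G^*}$. For $n\le n^*$, let $\mathcal W_n$ be the set of certificates of level $n$ whose grammar $G$ and test set $T$ satisfy $f_G\neq f^*$ and $f_G=f^*$ on $T$.

Let $c,c'\in\mathcal W_n$ have grammars $G,G'$ and test sets $T,T'$. Say that $c'$ *dominates* $c$ if one of the following holds:

- (a) $f_G=f_{G'}$;
- (b) $f_G$ differs from $f^*$ on $T'$;
- (c) $c'$ refutes $c$.

Each certificate dominates itself. Moreover, of any two, one dominates the other. Indeed, if (a) and (b) fail in both directions, then $f_G\ne f_{G'}$ and both equal $f^*$ on $T\cup T'$, so Lemma 9 applies.

By counting pairs, every non-empty subset of $\mathcal W_n$ has a member that dominates at least half of it. Select such a member, delete what it dominates, and repeat. This gives a set $\mathcal D_n\subseteq\mathcal W_n$ such that every member of $\mathcal W_n$ is dominated by a member of $\mathcal D_n$. If $\mathcal W_n\ne\emptyset$, then $|\mathcal D_n|\le1+\log_2|\mathcal W_n|$. This is polynomial in $n$, because certificates have polynomial length.

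Let $X^*$ consist of the following strings, each labelled according to $L(G^*)$:

1. the strings $\pi_s$ and $\pi'_s$, for $s\in\{s_1(n),s_2(n),s_3(n)\}$ and $n\le n^*$;
2. the certificate $c^*$ of level $n^*$ for $G^*$ given by Lemma 8, and the strings of its test set;
3. for each $n\le n^*$ and each $c'\in\mathcal D_n$ with grammar $G'$: the string $c'$, the strings of its test set, and a string of length at most $N(n^*)$ on which $f_{G'}$ and $f^*$ differ.

The last strings exist because $\mathcal H$ is polynomially separated. The size of $X^*$ is polynomial in $n^*$.

Let $X$ be a sample of $L(G^*)$ containing $X^*$. By Lemma 5, the algorithm uses the right lists at every level $n\le n^*$. We have $\|X\|\ge|c^*|\ge n^*$, and $c^*$ passes all the tests. So the algorithm accepts some certificate $c$ at a level $n\le n^*$. Let $G$ be its grammar. Then $f_G=f^*$ on $Y$, and the test set of $c$ lies in $Y$.

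Suppose that $f_G\neq f^*$. Then $c\in\mathcal W_n$, so some $c'\in\mathcal D_n$ dominates $c$. In cases (a) and (b), item 3 puts in $Y$ a string on which $f_G$ and $f^*$ differ. In case (c), $c'$ belongs to $C$ and refutes $c$. Each case contradicts the acceptance of $c$. ∎

**Lemma 11 ([dlH97]).** *If a class is identifiable, with any class of hypotheses, then any two inequivalent grammars of the class disagree on a string of length polynomial in their sizes.*

*Proof.* Suppose that $G$ and $H$ agree on every string of $X_G$ and $X_H$. The union of the two samples is then a sample of both languages. The output on this union is equivalent to both grammars. ∎

**Theorem 1.** *An effective class of unambiguous context-free grammars is identifiable in the limit from polynomial time and data if and only if it is polynomially separated.*

*Proof.* Necessity is Lemma 11. For sufficiency, run Algorithm 1 with $\mathcal H$ equal to the class, and apply Lemma 10. ∎

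**Theorem 2.**

1. *Every effective class of unambiguous linear grammars is identifiable in the limit from polynomial time and data.*
2. *The class of all unambiguous linear grammars is identifiable in the limit from polynomial time and data with normal linear grammars as hypotheses. Once the characteristic sample is present, the grammar returned is unambiguous.*

*Proof.* Every unambiguous linear grammar has an equivalent unambiguous normal grammar of polynomial size. By Lemma 3, every class of unambiguous linear grammars is therefore polynomially separated. Theorem 1 now gives part 1.

For part 2, let $\mathcal H$ be the class of all normal linear grammars. It is effective, with the prefix tree of $X_+$ as the default hypothesis, and it is polynomially separated by Lemma 3. Apply Lemma 10 to an unambiguous normal form $G^*$ of the target. The output $G$ is normal and satisfies $f_G=f_{G^*}$. It is thus unambiguous and equivalent to the target. ∎

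## 4 Examples

To apply Theorem 2 with hypotheses inside a class, one only has to check Definition 2. We do this for several classes, and then show where the theorem stops.

### 4.1 Strongly Unambiguous Linear Grammars

Associate the set $u\Sigma^*v$ with a rule $A\to uBv$, and the set $\{w\}$ with a rule $A\to w$. A linear grammar is *strongly unambiguous* [dlHO02a] if distinct rules with the same left-hand side have disjoint sets. Such a grammar is unambiguous.

**Corollary 1.** *The class of all strongly unambiguous linear grammars is identifiable in the limit from polynomial time and data.*

*Proof.* The sets $u\Sigma^*v$ and $u'\Sigma^*v'$ meet exactly when one of $u,u'$ is a prefix of the other and one of $v,v'$ is a suffix of the other. The cases involving a terminal rule are immediate. So membership in the class is decidable in polynomial time. The rules $S\to w$, for $w\in X_+$, give a default hypothesis. ∎

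This class contains every good class, and it is not good itself. Consider the rule $S\to1A$, completed either by $A\to0A\mid\lambda$ or by $A\to A0\mid\lambda$. The two grammars have the same samples, yet `next` would have to return different rules for $A$.

### 4.2 Other Unambiguous Grammars

The language of Example 1 is covered by Theorem 2, but it has no strongly unambiguous grammar. Suppose that it had one, with $k$ non-terminals and right-hand sides of length at most $l$. Take $j>(k+1)l$. The first $k$ rules used for $0^j1^j$ have the form $A\to0^xB1^y$, and strong unambiguity forces the same rules for $0^j1^{2j}$.

Some non-terminal repeats in these steps. This gives a loop $A\xrightarrow{+}0^xA1^y$ with $x,y<j$, and $(x,y)\ne(0,0)$ by unambiguity. Repeating the loop puts both $0^{j+x}1^{j+y}$ and $0^{j+x}1^{2j+y}$ in the language. The first string forces $y=x$ and the second forces $y=2x$, a contradiction.

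**Corollary 2.** *Each of the following classes is identifiable in the limit from polynomial time and data, with hypotheses in the class itself:*

1. *the linear $LR(k)$ grammars, for any fixed $k\ge1$;*
2. *the unambiguous finite automata, written as right-linear grammars.*

*Proof.* $LR(k)$ grammars are unambiguous, and for fixed $k$ they can be recognised in polynomial time [HSU75]. The rules $S\to w$, for $w\in X_+$, form an $LR(1)$ grammar. Ambiguity of a finite automaton is tested on its product with itself, and the prefix tree of $X_+$ is unambiguous. ∎

Inference of unambiguous automata by state merging was studied in [CF03]. They can also be learned from queries as multiplicity automata [BBB+00], but the output then need not be an unambiguous automaton.

Theorem 1 also reaches non-linear languages. Its proof uses a representation $G$ only through its code and the polynomial-time translation $G\mapsto\hat G$. It therefore holds for effective classes of deterministic pushdown automata. For instance, inequivalent deterministic one-counter automata differ on a string of polynomial length [BGJ13], so they are identifiable. A query algorithm for that class is given in [MPS25].

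### 4.3 Classes That Cannot Be Identified

Linearity cannot be dropped from Theorem 2, since $\{0^{2^k}\}$ and $\emptyset$ have unambiguous grammars of size polynomial in $k$ [dlH97]. Unambiguity is needed too, and so is the wider class of hypotheses in part 2.

**Proposition 1.** *Linear grammars with at most two derivations per string are not identifiable in the limit from polynomial time and data, whatever the hypotheses.*

*Proof.* Consider the strings of the form
$$0^{x_1}1\cdots0^{x_k}1\;10^{y_k}\cdots10^{y_1}.$$
Let $L_1$ contain those with $y_i=2x_i$ for all $i$. Let $L_2$ contain those with $x_1=1$ and $x_{i+1}=y_i$ for all $i<k$.

Each language is accepted by a complete deterministic automaton with $O(k)$ states in which every state removes either the first or the last remaining letter. The automaton compares the blocks in pairs, from the outside inwards. It accepts if it is in a final state when nothing remains.

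Exchange final and non-final states. Write the transitions as rules $A\to aB$ or $A\to Ba$, and the final states as rules $A\to\lambda$. This gives unambiguous linear grammars for the two complements. Their union has $O(k)$ rules and at most two derivations per string. It generates every string except the single member of $L_1\cap L_2$, in which $y_k=2^k$. Comparing it with a fixed grammar for $\Sigma^*$ contradicts the conclusion of Lemma 11. ∎

**Proposition 2.** *No algorithm identifies all unambiguous linear grammars while returning an unambiguous linear grammar on every sample.*

*Proof.* Let $\mathcal A$ be such an algorithm. A normal grammar $G$ is then unambiguous exactly when $f_G=f_{\mathcal A(X)}$ for some sample $X$. After normalising $\mathcal A(X)$, this equality is decidable by Lemma 3. The unambiguous normal grammars would thus be recursively enumerable. So are the ambiguous ones, and ambiguity would be decidable.

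Now take an instance $(u_i,v_i)_i$ of Post's correspondence problem, and new letters $c_i$ and $\#$. The grammar with rules
$$S\to u_iAc_i\mid v_iBc_i,\qquad A\to u_iAc_i\mid\#,\qquad B\to v_iBc_i\mid\#$$
is ambiguous exactly when the instance has a solution. Code the letters by binary blocks of equal length, and split the rules with fresh non-terminals. This makes the grammar normal without changing its ambiguity, so Post's problem would be decidable. ∎

## 5 Conclusion

For effective classes of unambiguous context-free grammars, identification from polynomial time and data depends only on the length of separating strings. Unambiguous linear grammars always meet the required bound. Several questions remain.

- Can the strongly unambiguous grammars be identified by a practical algorithm that reads no codes, from characteristic samples computable in polynomial time?
- Multi-linear grammars are proposed as a next step in [dlHO02a]. For their effective unambiguous subclasses, Theorem 1 reduces the problem to a length bound.
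- Does Theorem 1 hold for ambiguous grammars, when languages are compared instead of numbers of derivations? Lemma 4 does not estimate the distance that would be needed.

## References

[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1):137–147, 1999.

[BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.

[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Inf. Process. Lett.*, 24(6):377–380, 1987.

[BGJ13] S. Böhm, S. Göller, and P. Jančar. Equivalence of deterministic one-counter automata is NL-complete. In *STOC*, 2013.

[CE07] A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *J. Mach. Learn. Res.*, 8:1725–1745, 2007.

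[CF03] F. Coste and D. Fredouille. Unambiguous automata inference by means of state-merging methods. In *ECML*, pages 60–71, 2003.

[CHR24] L. Chen, S. Hirahara, and H. Ren. Symmetric exponential time requires near-maximum circuit size. In *STOC*, 2024.

[CO04] J. Calera-Rubio and J. Oncina. Identifying left-right deterministic linear languages. In *ICGI*, 2004.

[dlH97] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

[dlHO02a] C. de la Higuera and J. Oncina. On sufficient conditions to identify in the limit classes of grammars from polynomial time and data. In *ICGI*, LNCS 2484, 2002.

[dlHO02b] C. de la Higuera and J. Oncina. Inferring deterministic linear languages. In *COLT*, LNCS 2375, pages 185–200, 2002.

[GM96] S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *J. Comput. Syst. Sci.*, 52(2):255–267, 1996.

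[HK91] T. Harju and J. Karhumäki. The equivalence problem of multitape finite automata. *Theoret. Comput. Sci.*, 78(2):347–355, 1991.

[HSU75] H. B. Hunt III, T. G. Szymanski, and J. D. Ullman. On the complexity of LR(k) testing. *Commun. ACM*, 18(12):707–716, 1975.

[IM98] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *STOC*, 1998.

[Ko83] K.-I. Ko. On self-reducibility and weak P-selectivity. *J. Comput. Syst. Sci.*, 26(2):209–221, 1983.

[Kor21] O. Korten. The hardest explicit construction. In *FOCS*, 2021. Numbering as in arXiv:2106.00875.

[KSZ19] D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *ALT*, 2019.

[Lau83] C. Lautemann. BPP and the polynomial hierarchy. *Inf. Process. Lett.*, 17(4):215–217, 1983.

[Li24] Z. Li. Symmetric exponential time requires near-maximum circuit size: simplified, truly uniform. In *STOC*, 2024. Numbering as in arXiv:2310.17762.

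[MPS25] P. Mathew, V. Penelle, and A. V. Sreejith. Learning deterministic one-counter automata in polynomial time. In *LICS*, 2025.

[OG92] J. Oncina and P. García. Identifying regular languages in polynomial time. In *Advances in Structural and Syntactic Pattern Recognition*, pages 99–108. World Scientific, 1992.

[PH00] R. Parekh and V. Honavar. On the relationship between models for learning in helpful environments. In *ICGI*, 2000.

[Pie82] R. S. Pierce. *Associative Algebras*. Springer, 1982.

[RR20] B. T. Rakhshan and G. Rabusseau. Tensorized random projections. In *AISTATS*, 2020.

[Sen03] G. Sénizergues. The equivalence problem for t-turn DPDA is co-NP. In *ICALP*, 2003.

[SG94] J. M. Sempere and P. García. A characterisation of even linear languages and its application to the learning problem. In *ICGI*, LNCS 862, pages 38–44, 1994.

[Shi89] A. B. Shidlovskii. *Transcendental Numbers*. De Gruyter, 1989.

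[SY93] H. Shirakawa and T. Yokomori. Polynomial-time MAT learning of c-deterministic context-free grammars. *Trans. Inf. Process. Soc. Japan*, 34:380–390, 1993.

[Tak88] Y. Takada. Grammatical inference for even linear languages based on control sets. *Inf. Process. Lett.*, 28(4):193–199, 1988.

[Wor13] J. Worrell. Revisiting the equivalence problem for finite multitape automata. In *ICALP*, 2013.

[Yos08] R. Yoshinaka. Identification in the limit of k,l-substitutable context-free languages. In *ICGI*, 2008.
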